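\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{framework}{Framework}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\lf}{\underline{f}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
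\newcommand{\pof}{\texttt{POf}}
\newcommand{\pom}{\texttt{DFPOm}}

\title{Partitioned Optimization with Local Oracles:\\ One Newton Step per Subproblem Is Generically Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partitioned optimization framework of Audet, Bouchet and Bourdin solves a possibly discontinuous problem by a derivative-free search over a few combinations of its variables. Its convergence theorem needs an oracle for the restricted subproblems that is exact, global and piecewise uniformly continuous. We remove these three requirements. Our oracle is warm-started and inexact, and it may miss an improvement of size $\omega(t)$ located at distance $t$ from the warm start. First, if $\omega$ vanishes near zero, then every accumulation point of the method is a generalized local solution. This contains the original convergence theorem. Second, suppose only that $\omega(t)=o(t^2)$, which one cubic Newton step achieves on smooth nonconvex subproblems. Then, in finite dimension and for almost every linear perturbation of the objective, every bounded run converges to a generalized local solution with quadratic growth. The objective need not be continuous or semi-algebraic. This result extends to Hilbert spaces under compactness and Legendre conditions, which we verify on a nonconvex optimal control problem with discontinuous cost. Finally, we determine exactly the functions $\omega$ for which each of the two guarantees holds.
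\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{P}\tag{$\mathbf{P}$}
\underset{y\in\Y}{\text{minimize}}\quad\varphi(y)\quad\text{subject to}\quad y\in\Omega
\end{equation}
over a normed space $\Y$ of any dimension, where $\varphi:\Y\to\R\cup\{+\infty\}$ may be discontinuous and $\Omega$ need not be closed. A continuous \emph{index function} $\chi:\Y\to\X$, with values in a normed space of small dimension $n\geq1$, splits $\Y$ into the partition sets $\Y(x)\triangleq\chi^{-1}(x)$. The restriction of Problem~\eqref{P} to $\Y(x)$ is the \emph{subproblem} at $x$.

In the \emph{partitioned optimization framework} (\pof) of Audet, Bouchet and Bourdin~\cite{POf}, an oracle returns a global solution $\gamma(x)$ to each subproblem. Their \emph{derivative-free partitioned optimization method} (\pom) minimizes $\varphi\circ\gamma$ and recovers a local solution to Problem~\eqref{P}, possibly in a generalized sense. We ask how weak the oracle can be if this conclusion is to survive. Section~\ref{s:example} shows the difficulty, Section~\ref{s:motivation} motivates the question, and Section~\ref{s:contribution} summarizes our answer.

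\subsection{Illustrative example with a local oracle}\label{s:example}

Let $\Y=\Omega\triangleq\R^2$, $\chi(x,z)\triangleq x$ and $\varphi(x,z)\triangleq x^2+\psi(z)$. Here $\psi$ is smooth and has two nondegenerate local minimizers $z_-$ and $z_+$, with $\psi(z_+)>\psi(z_-)+1$. Suppose that a local solver returns $\gamma(x)\triangleq(x,z_-)$ when $x\geq1$ and $\gamma(x)\triangleq(x,z_+)$ when $x<1$. Each output is an exact local solution to its subproblem, and $\gamma$ is piecewise affine. The global minimizer of $\varphi\circ\gamma$ is $x=1$. Yet $\gamma(1)$ is not even stationary for $\varphi$. The same construction works after adding any small linear term to $\varphi$.

The failure arises because the solver forgets the well $z_-$ as soon as $x<1$. We therefore pass the incumbent solution to the oracle as a warm start. The value observed at an index then depends on the incumbent, so the method no longer minimizes a fixed function of $x$.

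\subsection{Motivation}\label{s:motivation}

The subproblems that arise in greybox optimization and optimal control are often smooth but nonconvex, so their global solutions are out of reach. The passage to approximate local solutions is the first extension proposed in~\cite[Section~7.2]{POf}, where it is reported to work in experiments and is left without a theory.

Cost is a second motivation. Most trial indices of a derivative-free method are rejected, and it is wasteful to solve a full subproblem at each of them. One would rather spend a single Newton step per index. Such a step sees only a Taylor model on one partition set, while $\varphi$ may jump from one partition set to the next. It is thus not clear that it can lead to a local solution.

\subsection{Contribution and outline}\label{s:contribution}

We describe an oracle by a \emph{modulus} $\omega$, where $\omega(t)$ bounds the improvement that the oracle may miss at distance $t$ from its warm start. Our contribution has three parts.

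First, we extend the convergence theorem~\cite[Theorem~2]{POf} to inexact oracles whose modulus vanishes near $0$. No continuity of the oracle is needed. Second, we show that, for almost every linear perturbation of $\varphi$, it suffices that
\begin{equation}\label{e:subquadratic}
\limsup_{t\searrow0}\frac{\omega(t)}{t^2}<+\infty
\qquad\text{and}\qquad
\liminf_{t\searrow0}\frac{\omega(t)}{t^2}=0.
\end{equation}
One cubic Newton step meets this condition. The conclusion is also stronger than in~\cite{POf}: the whole sequence converges, and the objective grows quadratically at the limit. Under a H\"older-type condition we obtain a rate whose exponent does not involve $\dim\Y$. Third, we prove that both conditions on $\omega$ are necessary.

Section~\ref{s:literature} reviews earlier work. Section~\ref{s:results} states and proves our main results, Theorems~\ref{t:lift} and~\ref{t:main}. Sections~\ref{s:control} and~\ref{s:composite} apply them to optimal control and to composite problems. Section~\ref{s:sharp} proves the necessity claims, and Section~\ref{s:discussion} concludes.

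\section{Review of related literature}\label{s:literature}

The closest works are~\cite{POf} and the analysis of the \emph{covering step} in~\cite{Cov}. We take from them the framework, the notion of generalized local solution, and the farthest-point rule with its compactness argument. Correspondences between local solutions before and after an exact elimination of variables are also studied in~\cite{BM,Gan}.

Inexact inner solutions have been analysed in derivative-free bilevel optimization~\cite{CLL,DKRZ}. That setting allows different objectives at the two levels. However, it assumes a Lipschitz reduced objective and an inner point close to a global inner solution, and it yields Clarke or Goldstein stationarity rather than local optimality.

The generic validity of optimality conditions goes back to Spingarn and Rockafellar~\cite{SR} for smooth programs. Drusvyatskiy and Lewis~\cite{DL} prove generic nondegeneracy for convex and lower-$C^2$ functions. Drusvyatskiy, Ioffe and Lewis~\cite{DIL} obtain generic quadratic growth and second-order characterizations for semi-algebraic functions. Such results underlie the convergence of proximal methods to local minimizers of generic weakly convex semi-algebraic functions~\cite{DD}. Without subdifferential regularity, the stochastic subgradient method can fail for an open set of perturbations~\cite{Li}.

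A blackbox has none of these structures, so we need a generic sufficiency result for arbitrary functions (Lemma~\ref{l:sard}). We are not aware of one in the literature. Its ingredients are classical. Inf-convolution is combined with Alexandrov's theorem in the theory of viscosity solutions~\cite{CIL}, and a Lipschitz version of Sard's theorem underlies Fu's Morse theory for sets of positive reach~\cite{Fu}. Our Legendre condition is a variant of the non-degeneracy condition of Christof and Wachsmuth~\cite{CW}. Lemma~\ref{l:ties} adapts the isolation argument of~\cite{MVV}. The cubic step and the estimate behind Proposition~\ref{p:newton} come from Nesterov and Polyak~\cite{NP}.

\section{Formal framework and theoretical results}\label{s:results}

Section~\ref{s:framework} introduces our oracles and relates the associated reformulations to Problem~\eqref{P}. Section~\ref{s:method} gives the method and its convergence theorem. All proofs are in Section~\ref{s:proofs}.

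\textbf{Notation:} Let $f$ equal $\varphi$ on $\Omega$ and $+\infty$ elsewhere. Throughout, $f$ is finite somewhere and is bounded below on bounded sets. Open balls are written $B(y,t)$, and $\lf(y)\triangleq\lim_{t\searrow0}\inf f(B(y,t))$ is the lower semicontinuous envelope of $f$. The functions $f$ and $\lf$ have the same infimum on every open set. A set $A$ is \emph{ample} if $A\subseteq\cl(\inte A)$. A point $y$ with $h(y)$ finite is a \emph{strong local minimizer} of a function $h$ if $h(y+d)\geq h(y)+c\norm{d}^2$ for some $c>0$ and all small $d$.

When $\Y$ is a separable Hilbert space and $v\in\Y$, we write $h_v\triangleq h-\ip{v}{\cdot}$, and $(\mathbf{P}_v)$ denotes Problem~\eqref{P} with objective $\varphi_v$. A subset of $\Y$ is \emph{negligible} if it is null for every nondegenerate Gaussian measure. In finite dimension, this means Lebesgue-null.

\subsection{The \pof{} with a warm-started oracle and its properties}\label{s:framework}

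A \emph{modulus} is a nondecreasing right-continuous function $\omega:\R_+\to[0,+\infty]$ with $\omega(0)=0$. We call a nonnegative function \emph{subquadratic} if it satisfies~\eqref{e:subquadratic}.

\begin{framework}\label{f:oracle}
Fix a seminorm $\abs{\cdot}\leq\norm{\cdot}$ on $\Y$, a modulus $\omega$, and tolerances $\eta_k\geq0$ converging to $0$. For each warm start $w\in\Y$, the reformulation of Problem~\eqref{P} at $w$ minimizes over $x\in\X$ the function
\[
\Phi_w(x)\triangleq\inf_{y\in\Y(x)}\ \big[f(y)+\omega(\abs{y-w})\big].
\]
An oracle of modulus $\omega$ is a sequence of maps $\gamma_k:\X\times\Y\to\Y$ such that
\begin{equation}\label{e:oracle}
f(\gamma_k(x,w))\leq\Phi_w(x)+\eta_k\qquad\text{for all }k\in\N,\ x\in\X,\ w\in\Y.
\end{equation}
\end{framework}

The function $\Phi_w$ is only a benchmark for the oracle and is never evaluated. Remark~\ref{r:oracles} lists the main examples. We now recall the solution concept of~\cite[Definition~1]{POf}, restricted to finite values, and define the points that solve their own reformulation.

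\begin{definition}\label{d:solutions}
Let $y^*\in\Y$ be such that $\lf(y^*)$ is finite. It is a (strong) generalized local solution to Problem~\eqref{P} if it is a (strong) local minimizer of $\lf$. It is consistent if $\Phi_{y^*}(x)\geq\lf(y^*)$ for all $x$ near $\chi(y^*)$.
\end{definition}

A generalized local solution at which $f$ is lower semicontinuous is a local solution in the usual sense. The next condition matters only in infinite dimension.

\begin{definition}\label{d:legendre}
Let $\Y$ be a Hilbert space. A function $h$, finite at $y^*$, satisfies the Legendre condition at $y^*$ if there are $c>0$ and a compact linear operator $S$ from $\Y$ to a Hilbert space such that
\[
h(y^*+d)\geq h(y^*)+c\norm{d}^2-\norm{Sd}^2\qquad\text{for all small }d.
\]
\end{definition}

Our first theorem is the counterpart of~\cite[Theorem~1]{POf}.

\begin{theorem}\label{t:lift}
The following holds in Framework~\ref{f:oracle}.
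\begin{enumerate}[label=\alph*),nosep]
\item If $\omega$ vanishes near $0$, then every consistent point is a generalized local solution to Problem~\eqref{P}.
\item Let $\Y$ be a separable Hilbert space. There is a negligible set $\Nc\subset\Y$, depending only on $f$, with the following property. Let $v\notin\Nc$ and let $\omega$ be subquadratic. Then the consistent points of Problem~$(\mathbf{P}_v)$ at which $\lf_v$ satisfies the Legendre condition are strong generalized local solutions to Problem~$(\mathbf{P}_v)$, and $\lf_v$ takes pairwise distinct values at them. If $\dim\Y<+\infty$, the Legendre condition holds at every consistent point.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:oracles}
The oracle of~\cite{POf} is the case where $\abs{\cdot}$, $\omega$ and $\eta_k$ are all zero; it may return $w$ when the subproblem is infeasible. A \emph{local oracle} solves the subproblem to accuracy $\eta_k$ among the points with $\abs{y-w}<\rho$, for an arbitrarily small fixed $\rho>0$. Its modulus is $0$ on $[0,\rho[$ and $+\infty$ afterwards. One cubic Newton step has modulus $Mt^3/3$, see Proposition~\ref{p:newton}. Inequality~\eqref{e:oracle} is preserved if the output is then passed to any solver that does not increase $f$.
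\end{remark}

\subsection{The warm-started \pom{} and its convergence}\label{s:method}

An index that was rejected under one warm start may succeed under another. Accordingly, we modify the covering step of~\cite{Cov,POf} so that its history records the warm start of each call.

\begin{algo}[warm-started \pom]\label{a:main}
Select $r>0$ and $y^0$ with $f(y^0)$ finite, and set $\Hc^0\triangleq\{(\chi(y^0),y^0)\}$. For each $k\in\N$, set $x^k\triangleq\chi(y^k)$ and perform three steps.
\begin{description}[nosep]
\item[Covering step.] Select $c^k$ maximizing, over the ball $\norm{x-x^k}\leq r$, the function
\[
D_k(x)\triangleq\inf_{(x',w)\in\Hc^k}\big(\norm{x-x'}+\abs{y^k-w}\big).
\]
\item[Core step.] Select, by any rule, a finite set $\Tc^k\subset\X$ containing $c^k$. Compute $\gamma_k(x,y^k)$ for all $x\in\Tc^k$.
\item[Update step.] Let $y^{k+1}$ be an output of lowest value if this value is below $f(y^k)$, and let $y^{k+1}\triangleq y^k$ otherwise. Set $\Hc^{k+1}\triangleq\Hc^k\cup(\Tc^k\times\{y^k\})$.
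\end{description}
\end{algo}

For the convergence rate only, we add one \emph{grid index} $g^k$ to $\Tc^k$. Identify $\X$ with $\R^n$. For $\ell\in\N$, the lattice $\lfloor2^{\ell/n}\rfloor^{-1}\Z^n$ has at most $2^\ell$ classes modulo $\Z^n$. Assign a class to each $k$ with $2^\ell\leq k<2^{\ell+1}$, using all of them, and let $g^k$ be its representative in $x^k+[-\frac12,\frac12[^n$.

Our assumption on the problem says that good points are not confined to a thin set of indices.

\begin{assumption}\label{h:ample}
For all $y$ with $f(y)$ finite and all $\delta>0$,
\[
\chi(y)\in\cl\inte\chi\big(\{y'\in\Y:\ \abs{y'-y}<\delta,\ f(y')<f(y)+\delta\}\big).
\]
\end{assumption}

\begin{theorem}\label{t:main}
The following holds in Framework~\ref{f:oracle} under Assumption~\ref{h:ample}.
\begin{enumerate}[label=\alph*),nosep]
\item Let Algorithm~\ref{a:main} solve Problem~\eqref{P}, and let $f^*\triangleq\lim_kf(y^k)$. Every accumulation point $y^*$ of $(y^k)$ is consistent, has $\lf(y^*)=f^*$, and satisfies
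\begin{equation}\label{e:transfer}
f(y)+\omega(\abs{y-y^*})\geq f^*\qquad\text{whenever }\norm{\chi(y)-\chi(y^*)}<r.
\end{equation}
If $\omega$ vanishes near $0$, then $y^*$ is a generalized local solution to Problem~\eqref{P}.
\item Let $\Y$ be a separable Hilbert space, let Assumption~\ref{h:ample} hold with $\norm{\cdot}$ in place of $\abs{\cdot}$, and let $v$ lie outside the negligible set $\Nc$ of Theorem~\ref{t:lift}. Let Algorithm~\ref{a:main} solve Problem~$(\mathbf{P}_v)$, with an oracle of subquadratic modulus for that problem. Suppose that $(y^k)$ is relatively compact and, if $\dim\Y=+\infty$, that $\lf_v$ satisfies the Legendre condition at its accumulation points. Then $(y^k)$ converges to a strong generalized local solution $y^*$ to Problem~$(\mathbf{P}_v)$, and $f_v(y^k)$ converges to $f_v^*\triangleq\lf_v(y^*)$.
\item In the setting of b), suppose that there are $\alpha,L>0$ such that, for each neighbourhood $\Vc$ of $y^*$ and all small $t>0$, the set $\chi(\{y\in\Vc:f_v(y)\leq f_v^*+Lt^\alpha\})$ contains a ball of radius $t$. If $\omega(t)=o(t^2)$, $\eta_k=O(k^{-\alpha/n})$ and $g^k\in\Tc^k$ for all $k\geq1$, then
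\[
f_v(y^k)-f_v^*=O(k^{-\alpha/n})\qquad\text{and}\qquad\norm{y^k-y^*}=O(k^{-\alpha/(2n)}).
\]
\end{enumerate}
\end{theorem}

The next proposition gives an inexpensive oracle to which parts b) and c) apply.

\begin{proposition}\label{p:newton}
Let $Z$ be a Hilbert space and $\zeta:\Y\to Z$ a $1$-Lipschitz map such that $(\chi,\zeta):\Y\to\X\times Z$ is bijective. Let $F_x(z)$ be the value of $f$ at the point with coordinates $(x,z)$. Suppose that, for some $M>0$, each $F_x$ is identically $+\infty$ or has an $M$-Lipschitz Hessian. Given $(x,w)$, return $w$ in the first case. In the second, set $z\triangleq\zeta(w)$, let $s$ minimize
\[
q(s)\triangleq F_x(z)+\ip{\nabla F_x(z)}{s}+\tfrac12\ip{\nabla^2F_x(z)s}{s}+\tfrac M6\norm{s}^3
\]
to accuracy $\eta_k$, and return the point with coordinates $(x,z+s)$. This is an oracle of modulus $\omega(t)=Mt^3/3$ for $\abs{\cdot}=\norm{\cdot}$.
\end{proposition}

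\begin{remark}\label{r:recover}
Theorem~\ref{t:main}.a) contains~\cite[Theorem~2]{POf}, where $\varphi>-\infty$ on $\Omega$ is implicit. Take the exact global oracle $\gamma$, with $\abs{\cdot}=0$, $r=1$ and $y^0=\gamma(x^0)$. Then Algorithm~\ref{a:main} is~\cite[Algorithm~1]{POf}. (That algorithm evaluates all maximizers of $D_k$, possibly infinitely many. We use the finiteness of $\Tc^k$ only to discard early iterations in Lemma~\ref{l:cover}, which is unnecessary for an exact oracle.)

Assumption~\ref{h:ample} now says that the strict sublevel sets of $\Phi\triangleq\varphi\circ\gamma$ are ample. Under the assumptions of~\cite{POf}, $\Phi$ is bounded below, its sublevel sets are bounded, and its domain is a union of ample sets on which it is continuous~\cite[Proposition~2]{POf}. So Assumption~\ref{h:ample} holds and $(x^k)$ is bounded. Along any subsequence with $x^k\to x^*$, the points $\gamma(x^k)$ have an accumulation point $y^*$ by~\cite[Lemma~4]{POf}. By Theorem~\ref{t:main}.a), each such $y^*$ is a generalized local solution. If $y^*\in\Omega$ and $\varphi$ is lower semicontinuous at $y^*$, then $\Phi(x^*)\leq\varphi(y^*)\leq f^*$, so $\gamma(x^*)$ is a local solution by~\eqref{e:transfer}.
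\end{remark}

\begin{remark}
The extension is strict even for exact global oracles. Let $\varphi(x,z)\triangleq x^2+(z-\sigma(x))^2$, with $\sigma(x)\triangleq\sin(1/x)$ and $\sigma(0)\triangleq0$. Then $\Phi(x)=x^2$, so Theorem~\ref{t:main}.a) applies. The assumptions of~\cite{POf} fail by~\cite[Lemma~4]{POf}, since $\gamma$ has infinitely many accumulation values at $0$.
\end{remark}

\subsection{Proofs of Theorems~\ref{t:lift} and~\ref{t:main}}\label{s:proofs}

Section~\ref{s:lemmas} studies linear perturbations of arbitrary functions. Section~\ref{s:prooflift} deduces Theorem~\ref{t:lift}. Section~\ref{s:proofcover} treats the covering step and the Newton oracle, and Section~\ref{s:proofmain} proves Theorem~\ref{t:main}.

\subsubsection{Technical lemmas on linear perturbations}\label{s:lemmas}

In this section, $h$ takes values in $\R\cup\{+\infty\}$ and is bounded below on bounded sets. The \emph{defect} of $h$ at a point $y$ with $h(y)$ finite is the nondecreasing function
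\[
\beta(t)\triangleq h(y)-\inf h(B(y,t))\geq0,\qquad t>0.
\]
We call $y$ a \emph{second-order point} of $h$ if $\beta$ is subquadratic. In that case, there is $C\geq0$ such that
\begin{equation}\label{e:prox}
h(y+d)\geq h(y)-C\norm{d}^2\qquad\text{for all small }d.
\end{equation}

We use the following classical facts. A Lipschitz map from a subset of $\R^m$ to $\R^m$ has a Lipschitz extension $\Psi:\R^m\to\R^m$. The map $\Psi$ is differentiable almost everywhere and sends null sets to null sets. By the area formula, it also sends $\{\det D\Psi=0\}$ to a null set~\cite[Chapters~2 and~3]{EG}. Next, let $E:\R^m\to\R$ be such that $\frac12\norm{\cdot}^2-E$ is convex. By Alexandrov's theorem~\cite[Theorem~14.25]{Vil}, at almost every $w$ the function $E$ is differentiable and there is a symmetric matrix $A$ such that
\begin{equation}\label{e:alex}
\begin{aligned}
E(w+d)&=E(w)+\ip{\nabla E(w)}{d}+\tfrac12\ip{Ad}{d}+o(\norm{d}^2),\\
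\nabla E(w+d)&=\nabla E(w)+Ad+o(\norm{d})\quad\text{wherever }\nabla E(w+d)\text{ exists}.
\end{aligned}
\end{equation}

First, Lemma~\ref{l:sard} is the key to our analysis. It shows that second-order points are generically strong local minimizers, with no regularity assumption on $h$.

\begin{lemma}\label{l:sard}
Let $h$ be defined on $\R^m$. For almost every $v\in\R^m$, every second-order point of $h_v$ is a strong local minimizer of $h_v$.
\end{lemma}

\begin{proof}
\emph{Step 1: the exceptional set.} Let $j\geq1$ be an integer, and let $B$ be an open ball with rational centre and radius on which $h$ is finite somewhere. Define
\[
E(w)\triangleq\inf_{a\in B}\ \big[h(a)/j+\tfrac12\norm{w-a}^2\big].
\]
This function is finite, and $\frac12\norm{\cdot}^2-E$ is convex as a supremum of affine functions. Let $W$ be the set of points $w$ at which $E$ is differentiable and
\begin{equation}\label{e:W}
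\abs{E(w+d)-E(w)-\ip{\nabla E(w)}{d}}\leq\norm{d}^2\qquad\text{for all }d\in\R^m.
\end{equation}
Take $w,w'\in W$ and any $d$ with $\norm{d}=s\triangleq\norm{w'-w}$. Apply~\eqref{e:W} at $w'$ with increment $d$, and at $w$ with increments $w'-w$ and $w'-w+d$. This gives
\[
\abs{\ip{\nabla E(w')-\nabla E(w)}{d}}\leq s^2+s^2+4s^2.
\]
So $\nabla E$ is $6$-Lipschitz on $W$, and passing to the limit in~\eqref{e:W} shows that $W$ is closed. Let $\Psi$ be a Lipschitz extension of $(\nabla E)_{|W}$.

Let $W'\subseteq W$ consist of the Lebesgue density points of $W$ at which $\Psi$ is differentiable and~\eqref{e:alex} holds. Then $W\setminus W'$ is null. At $w\in W'$, we have $(D\Psi(w)-A)(w'-w)=o(\norm{w'-w})$ as $w'\to w$ in $W$. By density, every unit vector is a limit of such directions $(w'-w)/\norm{w'-w}$. Hence $D\Psi(w)=A$. The set
\[
N_{B,j}\triangleq\Psi(W\setminus W')\cup\Psi(\{\det D\Psi=0\})
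\]
is null. We take as exceptional set the countable union of the dilated sets $jN_{B,j}$.

\emph{Step 2: passing to the envelope.} Let $v$ lie outside this union, and let $a$ be a second-order point of $h_v$. By~\eqref{e:prox}, we can choose $B\ni a$ and $j$ such that $h_v(a+u)\geq h_v(a)-\frac j4\norm{u}^2$ whenever $a+u\in B$. After dividing $h$ and $v$ by $j$, we may suppose that $j=1$ and $v\notin N_{B,1}$. Let $\beta$ be the defect of $h_v$ at $a$. Set $w\triangleq a+v$ and $\kappa\triangleq h(a)+\frac12\norm{v}^2$. Expanding the square in the definition of $E$ gives
\begin{equation}\label{e:R}
E(w+d)-\kappa-\ip{v}{d}=\inf_{u:\,a+u\in B}R(u,d),
\end{equation}
where $R(u,d)\triangleq h_v(a+u)-h_v(a)+\frac12\norm{d-u}^2$. We have
\[
R(0,d)=\tfrac12\norm{d}^2\qquad\text{and}\qquad R(u,d)\geq\tfrac12\norm{d-u}^2-\tfrac14\norm{u}^2\geq-\tfrac12\norm{d}^2.
\]
Thus $E(w)=\kappa$, $w\in W$ and $\Psi(w)=\nabla E(w)=v$. Since $v\notin N_{B,1}$, the point $w$ lies in $W'$ and its matrix $A$ is invertible.

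\emph{Step 3: the sign of $A$.} Let $d\neq0$. If $\norm{u}\geq4\norm{d}$, then $R(u,d)\geq(\frac9{32}-\frac14)\norm{u}^2\geq0$. Otherwise $R(u,d)\geq-\beta(4\norm{d})$. By~\eqref{e:alex} and~\eqref{e:R},
\[
\tfrac12\ip{Ad}{d}+o(\norm{d}^2)\geq-\beta(4\norm{d}).
\]
Choose $t_i\searrow0$ with $\beta(t_i)/t_i^2\to0$, and take $d=t_ie/4$ for any unit vector $e$. It follows that $\ip{Ae}{e}\geq0$. Being symmetric and invertible, $A$ is positive definite. Finally, the choice $u=d$ in~\eqref{e:R} gives, for small $d$,
\[
h_v(a+d)-h_v(a)=R(d,d)\geq\tfrac12\ip{Ad}{d}+o(\norm{d}^2).
\]
So $a$ is a strong local minimizer of $h_v$.
\end{proof}

For the next two lemmas, $\Y$ is a separable Hilbert space. In their proofs, we fix a nondegenerate Gaussian measure $\mu$ and an orthonormal basis $(e_i)$ of eigenvectors of its covariance. Under $\mu$, the coordinates in this basis are independent and have densities. Let $P_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$, and let $Q_m\triangleq I-P_m$.

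Second, Lemma~\ref{l:hilbert} uses the Legendre condition to reduce the Hilbert case to Lemma~\ref{l:sard}.

\begin{lemma}\label{l:hilbert}
Let $h$ be lower semicontinuous on $\Y$. For all $v$ outside a negligible set, every second-order point of $h_v$ at which the Legendre condition holds is a strong local minimizer of $h_v$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:sard}, we may suppose that $\dim\Y=+\infty$. A compact operator $S$ satisfies $\norm{SQ_m}\to0$, and $\norm{Sd}^2\leq2\norm{S}^2\norm{P_md}^2+2\norm{SQ_m}^2\norm{d}^2$. So the Legendre condition for $h_v$ at $y$ gives integers $m,j\geq1$ such that
\begin{equation}\label{e:L}
h_v(y+d)-h_v(y)\geq\tfrac1j\norm{d}^2-j\norm{P_md}^2\qquad\text{whenever }\norm{d}<\tfrac1j.
\end{equation}
Fix $m$ and $j$. Let $\Sigma$ be the set of pairs $(y,v)$ such that $y$ is a second-order point of $h_v$, satisfies~\eqref{e:L}, and is not a strong local minimizer of $h_v$. Let $N$ be its projection onto the variable $v$. It suffices to prove that $N$ is $\mu$-null.

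We first check measurability. For $t>0$ and any continuous $q:\Y\to\R$, the function
\[
(y,v)\mapsto\inf_{y'\in B(y,t)}\big[h_v(y')-q(y'-y)\big]
\]
is upper semicontinuous. The function $(y,v)\mapsto h_v(y)$ is Borel. The conditions defining $\Sigma$ are countable combinations of inequalities between such functions; for the defect, dyadic radii suffice by monotonicity. So $\Sigma$ is Borel. Hence $N$ is analytic, and therefore $\mu$-measurable~\cite[Theorem~21.10]{Kec}. By Fubini's theorem, it remains to show that, for each $v''\in Q_m\Y$, almost no $v'\in P_m\Y$ satisfies $v'+v''\in N$.

Fix $v''$. For each $B$ in a countable base of open balls of $Q_m\Y$, define
\[
h^B(a)\triangleq\inf_{b\in B}\ \big[h(a+b)-\ip{v''}{b}\big],\qquad a\in P_m\Y.
\]
These functions are bounded below on bounded sets. Let $v'$ avoid all their exceptional sets from Lemma~\ref{l:sard}, and set $v\triangleq v'+v''$. Let $y$ be a second-order point of $h_v$, with defect $\beta$, that satisfies~\eqref{e:L}. Set $a\triangleq P_my$, and choose $B\ni Q_my$ of diameter less than $1/(2j)$. For $u\in P_m\Y$,
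\begin{equation}\label{e:reduced}
(h^B)_{v'}(a+u)=\inf\{h_v(y+d):\ P_md=u,\ Q_m(y+d)\in B\}.
\end{equation}
If $\norm{u}<1/(2j)$, then~\eqref{e:L} applies to every $d$ in this infimum, so $h_v(y+d)<h_v(y)$ forces $\norm{d}<j\norm{u}$. Consequently $(h^B)_{v'}(a)=h_v(y)$, and the defect of $(h^B)_{v'}$ at $a$ is at most $\beta(jt)$ for small $t$. Thus $a$ is a second-order point of $(h^B)_{v'}$, hence a strong local minimizer.

By~\eqref{e:reduced}, there is $c>0$ with $h_v(y+d)-h_v(y)\geq c\norm{P_md}^2$ for all small $d$. Adding $j/c$ times this inequality to~\eqref{e:L} shows that $y$ is a strong local minimizer of $h_v$. So $v\notin N$.
\end{proof}

Finally, Lemma~\ref{l:ties} excludes ties. It will give the convergence of the whole sequence.

\begin{lemma}\label{l:ties}
For all $v$ outside a negligible set, no two distinct local minimizers of $h_v$ have the same finite value.
\end{lemma}

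\begin{proof}
Consider a countable base of open balls of $\Y$. For each ball $B$ of the base on which $h$ is finite somewhere, the function $I_B(v)\triangleq\inf h_v(B)$ is finite and Lipschitz. Suppose that $h_v$ has two distinct local minimizers with the same finite value. They differ in some coordinate $i$. So they lie in balls $B,B'$ of the base such that
\[
I_B(v)=I_{B'}(v)\qquad\text{and}\qquad\lambda\triangleq\inf_{B'}\ip{e_i}{\cdot}-\sup_B\ip{e_i}{\cdot}>0.
\]
For any triple $(B,B',i)$ with $\lambda>0$, adding $se_i$ with $s>0$ to the argument increases $I_B-I_{B'}$ by at least $\lambda s$. So the closed set $\{I_B=I_{B'}\}$ meets each line parallel to $e_i$ at most once, and it is $\mu$-null by Fubini's theorem. There are countably many such triples.
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:lift}}\label{s:prooflift}

Both parts follow from one observation: the modulus bounds the defect at a consistent point.

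\begin{proof}
Let $y^*$ be consistent. By continuity of $\chi$, for small $t$ and all $y\in B(y^*,t)$,
\[
f(y)+\omega(t)\geq f(y)+\omega(\abs{y-y^*})\geq\Phi_{y^*}(\chi(y))\geq\lf(y^*).
\]
So the defect of $\lf$ at $y^*$ is at most $\omega(t)$ for small $t$. This proves a).

For b), let $\Nc$ be the union of the negligible sets of Lemmas~\ref{l:hilbert} and~\ref{l:ties} for $h\triangleq\lf$. The lower semicontinuous envelope of $f_v$ is $h_v$. By the above bound, every consistent point of Problem~$(\mathbf{P}_v)$ is a second-order point of $h_v$, and the two lemmas give the claim. In finite dimension,~\eqref{e:prox} yields the Legendre condition with $c=1$ and $S=\sqrt{C+1}\,I$.
\end{proof}

\subsubsection{Properties of the covering step and of the Newton oracle}\label{s:proofcover}

Lemma~\ref{l:cover} adapts~\cite[Proposition~3]{Cov}. Near an accumulation point, every open set of indices is tested arbitrarily late and with an arbitrarily close warm start.

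\begin{lemma}\label{l:cover}
Let $y^*$ be an accumulation point of $(y^k)$. Let $U\subseteq B(\chi(y^*),r)$ be open and nonempty, let $\delta>0$, and let $J\in\N$. Then there is $j\geq J$ with $\abs{y^j-y^*}<\delta$ and $\Tc^j\cap U\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $K\subseteq\N$ index a subsequence converging to $y^*$. Along $K$, we have $x^k\to\chi(y^*)$, so $(c^k)$ is bounded. We may thus assume that it converges along $K$. If $i<k$ are consecutive elements of $K$, then $D_k(c^k)\leq\norm{c^k-c^i}+\abs{y^k-y^i}$. So $D_k(c^k)\to0$ along $K$.

Since $\Hc^J$ is finite, $U$ contains a ball $B(x,\rho)$ with $\rho<\delta/2$ that contains no index recorded in $\Hc^J$. For large $k\in K$, we have $\abs{y^k-y^*}<\delta/2$ and $\norm{x-x^k}\leq r$, and so $D_k(x)\leq D_k(c^k)<\rho$. A pair attaining $D_k(x)$ has its index in $B(x,\rho)$, so it is not in $\Hc^J$. It is therefore of the form $(x',y^j)$, with $j\geq J$, $x'\in\Tc^j\cap U$ and $\abs{y^j-y^k}<\delta/2$.
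\end{proof}

The property of the Newton oracle is a direct consequence of Taylor's formula.

\begin{proof}[Proof of Proposition~\ref{p:newton}]
If $F_x\equiv+\infty$, there is nothing to prove. Otherwise, Taylor's formula gives $F_x(z+s')\leq q(s')\leq F_x(z+s')+\frac M3\norm{s'}^3$ for all $s'\in Z$. Given $y\in\Y(x)$, take $s'\triangleq\zeta(y)-z$, so that $\norm{s'}\leq\norm{y-w}$. Then
\[
F_x(z+s)\leq q(s)\leq q(s')+\eta_k\leq f(y)+\tfrac M3\norm{y-w}^3+\eta_k.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:main}}\label{s:proofmain}

We show by Lemma~\ref{l:cover} that accumulation points are consistent, and then apply Theorem~\ref{t:lift}. For the rate, quadratic growth absorbs the error of the oracle.

\begin{proof}
a) The value $f^*$ is finite, since $(f(y^k))$ is nonincreasing and $(y^k)$ has a bounded subsequence. Let $y$ satisfy $f(y)<+\infty$ and $\chi(y)\in B(\chi(y^*),r)$, and let $\delta>0$. By Assumption~\ref{h:ample}, the open set
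\[
U\triangleq B(\chi(y^*),r)\cap\inte\chi\big(\{y':\ \abs{y'-y}<\delta,\ f(y')<f(y)+\delta\}\big)
\]
is nonempty. Lemma~\ref{l:cover} gives $j$ with $\eta_j<\delta$, $\abs{y^j-y^*}<\delta$ and $\Tc^j\cap U\neq\emptyset$. So there is $y'$ with $\chi(y')\in\Tc^j$, $\abs{y'-y}<\delta$ and $f(y')<f(y)+\delta$. By the update step and~\eqref{e:oracle},
\[
f^*\leq f(y^{j+1})\leq f(y')+\omega(\abs{y'-y^j})+\eta_j\leq f(y)+\omega(\abs{y-y^*}+2\delta)+2\delta.
\]
Letting $\delta\searrow0$ proves~\eqref{e:transfer}, by right-continuity of $\omega$. Letting $y\to y^*$ in~\eqref{e:transfer} gives $\lf(y^*)\geq f^*$. The reverse inequality holds because $y^*$ is an accumulation point. Thus~\eqref{e:transfer} shows that $y^*$ is consistent, and Theorem~\ref{t:lift}.a) gives the last claim.

b) Assumption~\ref{h:ample} for $f$ and the norm, used with $\delta/(1+\norm{v})$, implies Assumption~\ref{h:ample} for $f_v$ and $\abs{\cdot}$. By a), all accumulation points are consistent for Problem~$(\mathbf{P}_v)$, and $\lf_v$ equals $\lim_kf_v(y^k)$ at each of them. By Theorem~\ref{t:lift}.b), there is at most one, and it is a strong generalized local solution. By relative compactness, the sequence converges to it.

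c) Set $\Delta_k\triangleq f_v(y^k)-f_v^*$ and $\theta\triangleq2^{-1-\alpha/n}$. Choose $c>0$ and a ball $\Vc$ centred at $y^*$ such that
\begin{equation}\label{e:growth}
f_v(y)\geq f_v^*+c\norm{y-y^*}^2\qquad\text{for all }y\in\Vc.
\end{equation}
Shrink $\Vc$ so that $\chi(\Vc)\subseteq\chi(y^*)+[-\frac14,\frac14]^n$ and $\omega(t)\leq\theta ct^2/2$ for $t\leq\operatorname{diam}\Vc$. If $y,y^k\in\Vc$, then
\[
\omega(\abs{y-y^k})\leq\theta c\big(\norm{y-y^*}^2+\norm{y^k-y^*}^2\big)\leq\theta\big(f_v(y)-f_v^*+\Delta_k\big).
\]
If moreover $\chi(y)\in\Tc^k$, then~\eqref{e:oracle} gives
\begin{equation}\label{e:recursion}
\Delta_{k+1}\leq\theta\Delta_k+(1+\theta)\big(f_v(y)-f_v^*\big)+\eta_k.
\end{equation}

For a constant $C$ depending only on the norm of $\X$, every ball of radius $t_\ell\triangleq C2^{-\ell/n}$ meets the lattice $\lfloor2^{\ell/n}\rfloor^{-1}\Z^n$. So, for large $\ell$, some $y\in\Vc$ with $f_v(y)\leq f_v^*+Lt_\ell^\alpha$ has its index in this lattice. Since $x^k\to\chi(y^*)$, this index equals $g^k$ for some $k$ with $2^\ell\leq k<2^{\ell+1}$. By~\eqref{e:recursion} and the monotonicity of $(\Delta_k)$,
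\[
\Delta_{2^{\ell+1}}\leq\theta\Delta_{2^\ell}+O(2^{-\ell\alpha/n}).
\]
Thus $b_\ell\triangleq2^{\ell\alpha/n}\Delta_{2^\ell}$ satisfies $b_{\ell+1}\leq b_\ell/2+O(1)$, so it is bounded. By monotonicity, $\Delta_k=O(k^{-\alpha/n})$. The second estimate follows from~\eqref{e:growth}.
\end{proof}

\section{Application to an infinite-dimensional problem}\label{s:control}

We add a nonconvex running cost to the discontinuous double integrator of~\cite[Section~4]{POf}. Let $\Y=\Omega\triangleq\{u\in L^2(0,5):\int_0^5u=0\}$, and let $p_u$ solve $\ddot p_u=u$ with $p_u(0)=\dot p_u(0)=0$. Define
\[
\varphi(u)\triangleq\lceil p_u(5)\rceil+\int_0^5\Big(\tfrac12u(t)^2+V(p_u(t))\Big)\,dt,
\qquad\chi(u)\triangleq p_u(5),
\]
where $V\in C^3(\R)$ is bounded along with its first three derivatives. The case $V=0$ is solved analytically in~\cite{POf}. When $V$ is a large multiple of the cosine, nonconvex subproblems appear. Let $\Pi$ be the orthogonal projection onto $Z\triangleq\ker\chi$.

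\begin{corollary}
For all $v$ outside a negligible set, the following holds. Let Algorithm~\ref{a:main} solve Problem~$(\mathbf{P}_v)$ with the oracle of Proposition~\ref{p:newton}, where $\zeta\triangleq\Pi$ and $0<\eta_k=O(1/k)$, and with $x^k,g^k\in\Tc^k$ for all $k\geq1$. Then, from any starting point, the iterates $u^k$ converge in $L^2$ to a strong local minimizer $u^*$ of $\varphi_v$, and $\varphi_v(u^k)-\varphi_v(u^*)=O(1/k)$.
\end{corollary}

\begin{proof}
The linear map $S:u\mapsto p_u$ is compact into $L^2$ and bounded into $L^\infty$. Write $\varphi_v=\lceil\chi\rceil+G$. The gradient $\nabla G(u)=u+S^*V'(Su)-v$ is $\Lambda$-Lipschitz and the Hessian of $G$ is $M$-Lipschitz, for some $\Lambda,M>0$. So Proposition~\ref{p:newton} applies. The function $\varphi_v$ is lower semicontinuous, bounded below and coercive. In particular, $(u^k)$ is bounded.

Fix $e\in\Y$ with $\chi(e)=1$. Since the ceiling is nondecreasing, $\varphi_v(u-se)\leq\varphi_v(u)+O(s)$ as $s\searrow0$, for all $u$ and $v$. This gives Assumption~\ref{h:ample}, and also the hypothesis of Theorem~\ref{t:main}.c) with $\alpha=n=1$. It remains to check compactness and the Legendre condition.

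Let $\pi^k\triangleq\Pi\nabla G(u^k)$ and $t>0$. If $\pi^k\neq0$, use~\eqref{e:oracle} at $x^k$ with the competitor $u^k-t\pi^k/\norm{\pi^k}$. We get
\[
t\norm{\pi^k}\leq\varphi_v(u^k)-\varphi_v(u^{k+1})+\tfrac\Lambda2t^2+\tfrac M3t^3+\eta_k.
\]
Dividing by $t$, and letting $k\to+\infty$ and then $t\searrow0$, gives $\pi^k\to0$. Since $S^*$ is compact, the sequence $\Pi u^k=\pi^k-\Pi S^*V'(Su^k)+\Pi v$ is relatively compact. So is $(u^k)$, because $I-\Pi$ has rank one.

Let $u^*$ be an accumulation point. By Theorem~\ref{t:main}.a), $\varphi_v(u^*+d)\geq\varphi_v(u^*)-\norm{d}^2$ for small $d$. Hence $\Pi\nabla G(u^*)=0$. Write a small $d$ as $a+b$ with $b\triangleq\Pi d$. The points $u^*+a$ and $u^*+d$ have the same index, so
\begin{align*}
\varphi_v(u^*+d)-\varphi_v(u^*)&\geq-\norm{a}^2+G(u^*+a+b)-G(u^*+a)\\
&\geq-\norm{a}^2-\Lambda\norm{a}\norm{b}+\tfrac12\norm{b}^2-\tfrac12\norm{V''}_\infty\norm{Sb}^2\\
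&\geq\tfrac14\norm{d}^2-(\tfrac54+\Lambda^2)\norm{a}^2-\tfrac12\norm{V''}_\infty\norm{Sb}^2.
\end{align*}
The map $d\mapsto(a,Sb)$ is compact, so the Legendre condition holds. Parts b) and c) of Theorem~\ref{t:main} conclude the proof.
\end{proof}

\section{Application to composite problems}\label{s:composite}

We now consider composite greybox problems, in the spirit of~\cite[Section~5]{POf}. Let $\Y\triangleq\R^n\times\R^m$, $\chi(x,z)\triangleq x$ and $\Omega\triangleq X\times\R^m$, and let
\[
\varphi(x,z)\triangleq\widetilde\varphi(x,z,\sigma(x))+\varepsilon(x).
\]
The maps $\sigma:X\to\R^p$ and $\varepsilon:X\to\R$ are blackboxes. The known function $\widetilde\varphi$ is continuous, and its Hessian in $z$ is $M$-Lipschitz in $z$. It need not be convex.

\begin{corollary}
Suppose that $X$ is a union of ample sets $X_i$ such that the restrictions of $\sigma$ and $\varepsilon$ to each $X_i$ are continuous. Suppose that $\varphi$ is bounded below on $\Omega$, and that $\varphi(y)/\norm{y}\to+\infty$ as $\norm{y}\to+\infty$ in $\Omega$. Then, for almost every $v$, every run of Algorithm~\ref{a:main} on Problem~$(\mathbf{P}_v)$ with one cubic Newton step per trial index converges to a strong generalized local solution to that problem.
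\end{corollary}

\begin{proof}
Let $(x,z)\in\Omega$ with $x\in X_i$. The map $x'\mapsto f(x',z)$ is continuous on $X_i$. So the image under $\chi$ in Assumption~\ref{h:ample} contains $X_i\cap B(x,\rho)$ for some $\rho>0$, and the assumption holds because $X_i$ is ample. The sublevel sets of $f_v$ are bounded, so every run is bounded. Apply Proposition~\ref{p:newton} to $f_v$ with $\zeta(x,z)\triangleq z$, and then Theorem~\ref{t:main}.b).
\end{proof}

Each trial index costs one call to the blackboxes and one cubic model. The latter is minimized by a matrix factorization and a one-dimensional search~\cite{NP}.

\section{Necessity of the conditions on the oracle}\label{s:sharp}

This section shows that neither condition on $\omega$ in parts a) and b) of Theorem~\ref{t:main} can be weakened, even for continuous problems in the plane. We say that a modulus $\omega$ \emph{fails} on a problem if, for some oracle of modulus $\omega$ with $\eta_k=0$, Algorithm~\ref{a:main} stays forever at some starting point that is not a generalized local solution.

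\begin{theorem}\label{t:sharp}
Let $\omega$ be a modulus. Consider problems with $\Y\triangleq\R^2$, $\chi(x,z)\triangleq x$, $\abs{\cdot}\triangleq\norm{\cdot}$, $\Omega\triangleq\R\times K$ and $\varphi(x,z)\triangleq x^2+\psi(z)$, where $K\subset\R$ is compact and $\psi:K\to\R$ is continuous. All of them satisfy Assumption~\ref{h:ample}. Moreover:
\begin{enumerate}[label=\alph*),nosep]
\item if $\omega$ does not vanish near $0$, then it fails on one of them;
\item if $\omega$ is not subquadratic, then for one of them it fails on Problem~$(\mathbf{P}_v)$ for all $v$ in a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption~\ref{h:ample} holds by continuity in $x$. Let $v=(\xi,\nu)$. Suppose that $z^*\in K$ is not a local minimizer of $\psi_\nu$ on $K$, and that
\begin{equation}\label{e:trap}
\psi_\nu(z^*)-\psi_\nu(z)\leq\omega(\abs{z-z^*})\qquad\text{for all }z\in K.
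\end{equation}
Let the oracle return $(x,z^*)$ when the second coordinate of $w$ is $z^*$, and a global solution to the subproblem otherwise. It has modulus $\omega$ by~\eqref{e:trap}, and the algorithm never leaves $(\xi/2,z^*)$. So it suffices to construct such points $z^*$.

For a), note that $\omega(t)>0$ for all $t>0$. Take $K\triangleq[0,1]$, $\nu\triangleq0$, $z^*\triangleq0$ and $\psi(z)\triangleq-\int_0^z\min\{1,\omega(t)\}\,dt$. Then $-\omega(z)\leq\psi(z)<0$ on $]0,1]$, as required.

For b), suppose first that $\liminf_{t\searrow0}\omega(t)/t^2>0$. Then $\omega(t)\geq ct^2$ on $[0,t_0]$ for some $c,t_0>0$. Take $K\triangleq[0,t_0]$ and $\psi(z)\triangleq-cz^2$. For $\nu\in\,]{-2ct_0},0[$, the point $z^*\triangleq-\nu/(2c)$ satisfies $\psi_\nu(z^*)-\psi_\nu(z)=c(z-z^*)^2$, as required.

The remaining case is $\limsup_{t\searrow0}\omega(t)/t^2=+\infty$. Set $\ell_0\triangleq1$, and choose inductively $\ell_j>0$ such that
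\[
\ell_j\leq\ell_{j-1}^2/16\qquad\text{and}\qquad\omega(\ell_j/2)\geq8\ell_j^2/\ell_{j-1}.
\]
Let $K$ be the set of sums $z=\sum_{j\geq1}z_j$ with digits $z_j\in\ell_j\Z\cap[0,\ell_{j-1}/4]$. Two sums whose digits first differ at rank $j$ are at distance at least $\ell_j-\frac14\sum_{i\geq j}\ell_i\geq\ell_j/2$. So the digits are unique and depend continuously on $z$. The set $K$ is compact, and $\psi(z)\triangleq\sum_jz_j^2/\ell_{j-1}$ is continuous on it.

Let $\nu\in\,]0,\frac14[$ and $\tau_j\triangleq\nu\ell_{j-1}/2$. Up to an additive constant,
\[
\psi_\nu(z)=\sum_{j\geq1}(z_j-\tau_j)^2/\ell_{j-1}.
\]
Let $z_j^*$ be the multiple of $\ell_j$ in $[\tau_j+\ell_j,\tau_j+2\ell_j[$. It is an admissible digit, and we set $z^*\triangleq\sum_jz_j^*$. For each $j$, the point $z^*-\ell_j$ lies in $K$ and has a lower value. So $z^*$ is not a local minimizer. If the digits of $z\in K$ first differ from those of $z^*$ at rank $j$, then
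\[
\psi_\nu(z^*)-\psi_\nu(z)\leq\sum_{i\geq j}\frac{4\ell_i^2}{\ell_{i-1}}\leq\frac{8\ell_j^2}{\ell_{j-1}}\leq\omega(\ell_j/2)\leq\omega(\abs{z-z^*}),
\]
because each term of the series is at most half of the previous one. This is~\eqref{e:trap}.
\end{proof}

\section{General discussion}\label{s:discussion}

Section~\ref{s:comments} comments on the scope of our results, and Section~\ref{s:perspectives} lists questions that they leave open.

\subsection{Comments on the results}\label{s:comments}

Within Framework~\ref{f:oracle}, Theorems~\ref{t:main} and~\ref{t:sharp} determine which moduli the warm-started \pom{} tolerates. Local optimality is guaranteed on all problems satisfying Assumption~\ref{h:ample} if and only if $\omega$ vanishes near $0$. In finite dimension, it is guaranteed for almost every linear perturbation of each such problem if and only if~\eqref{e:subquadratic} holds.

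A gradient step lies just beyond this limit. If the subproblems have $M$-Lipschitz gradients, the proof of Proposition~\ref{p:newton} with a quadratic model shows that a gradient step of size $1/M$ has modulus $Mt^2$. In that case,~\eqref{e:transfer} still says that $0$ is a proximal subgradient of $\lf$ at every accumulation point.

Theorem~\ref{t:main}.b) concerns the perturbed problem. The perturbation can be drawn once from an arbitrarily concentrated centred Gaussian measure, and the limit then satisfies $f(y)\geq\lf(y^*)-\norm{v}\norm{y-y^*}$ near $y^*$. By Theorem~\ref{t:sharp}.a), the exceptional set cannot be removed for a modulus such as $Mt^3/3$.

\subsection{Perspectives for future work}\label{s:perspectives}

We do not claim that the rate in Theorem~\ref{t:main}.c) is optimal, and a core step that samples at several scales may improve it. Assumption~\ref{h:ample} excludes sets of feasible indices with empty interior, for which the progressive barrier suggested in~\cite{POf} remains to be analysed. Finally, our theorems allow any feasible set, but Proposition~\ref{p:newton} covers only subproblems that are unconstrained in suitable coordinates. Inexpensive oracles of subquadratic modulus for subproblems with inequality constraints would widen the range of applications.

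\begin{thebibliography}{99}\small

\bibitem{POf} C.~Audet, P.-Y.~Bouchet and L.~Bourdin. A partitioned optimization framework for structure-aware problems. arXiv:2407.05046, version of October 2025.

\bibitem{Cov} C.~Audet, P.-Y.~Bouchet and L.~Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

\bibitem{BM} M.~Benko and P.~Mehlitz. On implicit variables in optimization theory. arXiv:2008.08677, 2020.

\bibitem{CLL} E.~Cesaroni, G.~Liuzzi and S.~Lucidi. Derivative-free bilevel optimization with inexact lower-level solutions. arXiv:2603.20759, 2026.

\bibitem{CW} C.~Christof and G.~Wachsmuth. No-gap second-order conditions via a directional curvature functional. \emph{SIAM J. Optim.} 28, 2018.

\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1992.

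\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.} 22, 2022.

\bibitem{DKRZ} Y.~Diouane, V.~Kungurtsev, F.~Rinaldi and D.~Zeffiro. Inexact direct-search methods for bilevel optimization problems. \emph{Comput. Optim. Appl.} 88, 2024.

\bibitem{DIL} D.~Drusvyatskiy, A.~D.~Ioffe and A.~S.~Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{DL} D.~Drusvyatskiy and A.~S.~Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.} 139, 2011.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{Fu} J.~H.~G.~Fu. Curvature measures and generalized Morse theory. \emph{J. Differential Geom.} 30, 1989.

\bibitem{Gan} M.~Gan, G.-Y.~Chen, Y.~Yi and L.~Yang. A saddle point remedy: power of variable elimination in non-convex optimization. arXiv:2511.01234, 2025.

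\bibitem{Kec} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Li} J.~Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

\bibitem{MVV} K.~Mulmuley, U.~V.~Vazirani and V.~V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.

\bibitem{NP} Yu.~Nesterov and B.~T.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.

\bibitem{SR} J.~E.~Spingarn and R.~T.~Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.} 4, 1979.

\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}
\end{document}
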